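# The exact sample complexity of a proximal stochastic gradient method with a sample variance test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Prox-LISA method of Franchini, Porta, Ruggiero and Trombini discards a mini batch when its estimated variance exceeds a tolerance, and uses the estimate to choose a larger batch. Its original analysis assumes that the true variance is below the tolerance. We analyse the test itself, for smooth losses whose gradient noise has a bounded $p$-th moment, $p>1$. The initial batch size and the steplength bounds are fixed, and steplengths are at most $1/L$. For tolerances that are summable or $\mathcal O(\delta^2)$, we construct convex problems on which Prox-LISA needs order $\delta^{-4-4/p}$ samples to reach a $\delta$-stationary point if $p\ge2$, and order $\delta^{-r(r+1)}$ samples if $p\le 2$, where $r=p/(p-1)$. A constant tolerance of order $\delta^2$ attains these bounds, even for nonconvex composite problems. Bounded variance thus gives $\Theta(\delta^{-6})$ instead of the usual $\delta^{-4}$. In the same setting, the best complexity over all rules for resizing the batch after a rejection is $\Theta(\delta^{-\max\{4,2r\}})$. Increasing the size by one attains it up to logarithmic factors. For convex objectives and tolerances with summable square roots, the worst-case optimality gap of the averaged Prox-LISA iterate after $K$ iterations is $\Theta(K^{2/p-1})$.

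**Keywords:** Stochastic proximal methods, Adaptive sampling, Lower complexity bounds, Heavy-tailed noise

## 1 Introduction

The subject of this paper is the composite problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\qquad F(x)=\mathbb E f(x,\xi),\tag{1}$$

where $F$ is smooth and possibly nonconvex, and $R$ is convex. A proximal stochastic gradient method replaces $\nabla F(x^{(k)})$ with a mini batch mean $g^{(k)}=\nabla F(x^{(k)})+e^{(k)}$. When the steplength stays away from zero, the error $e^{(k)}$ is reduced by enlarging the batch. Adaptive sampling methods let the data decide when to do so.

Franchini, Porta, Ruggiero and Trombini [7] study such a method under a descent condition and the hypotheses

$$\mathbb E(e^{(k)}|\mathcal F_k)=0,\qquad \mathbb E(\|e^{(k)}\|^2|\mathcal F_k)\le\varepsilon_k.\tag{2}$$

They obtain almost sure stationarity of the limit points and, for convex $F$, an $\mathcal O(1/K)$ rate. The convex results were later restated with a stronger hypothesis on $\{\varepsilon_k\}$ [8]. Their algorithm, Prox-LISA, cannot check (2). It estimates the variance of the mean of a batch of size $n$ by a number $V$, computed from that batch. If $V>\varepsilon_k$, it discards the batch and draws a new one of size

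$$\max\{\lceil nV/\varepsilon_k\rceil,\ n+1\}.\tag{3}$$

The accepted gradient need not satisfy either part of (2).

This gap is common in adaptive sampling. The analyses in [4, 3, 15] assume an exact test, while the implementations use sample statistics. Sample variances are treated rigorously in [14], with the help of a prescribed growing lower bound on the sample size. The closest work is that of Jastrzębski [11]. He shows, under an absolute continuity condition, that a terminating test on the current sample cannot guarantee a relative variance bound, and he therefore sets the accuracy from past data. Obstructions of this kind go back to Bahadur and Savage [1]. They concern a single estimate, and leave open what a test achieves over a whole run and at what cost.

Two benchmarks are relevant. With a known variance bound, a fixed mini batch finds a $\delta$-stationary point with $\mathcal O(\delta^{-4})$ samples [9]. With a bounded $p$-th moment, $1<p\le2$, and $R=0$, normalized SGD uses $\mathcal O(\delta^{-2-r})$ samples when tuned and $\mathcal O(\delta^{-2r})$ without tuning [10]. Here and below,

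$$r=\frac p{p-1},\qquad s=\max\{2,r\},\qquad \chi=2s+\frac{s^2}{p}.\tag{4}$$

**Contributions.** We determine the worst-case sample complexity of Prox-LISA, and how far it can be improved by changing (3). The initial batch size and steplength bounds are fixed, and the tolerances satisfy condition (11) below. This condition covers every summable sequence and every constant of order $\delta^2$. With the best such tolerances, the complexities at any fixed confidence level are as follows.

| | $1<p\le2$ | $p=2$ | $2\le p<\infty$ |
|---|---|---|---|
| Rule (3) | $\Theta(\delta^{-r(r+1)})$ | $\Theta(\delta^{-6})$ | $\Theta(\delta^{-4-4/p})$ |
| Best sizing rule | $\Theta(\delta^{-2r})$ | $\Theta(\delta^{-4})$ | $\Theta(\delta^{-4})$ |

The loss comes from the first argument of the maximum in (3). The safeguard $n+1$, used alone, is optimal among sizing rules up to a factor $\log^2(1/\delta)$.

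The upper bounds rest on an estimate of the cumulative error of the accepted gradients. Under bounded variance alone, it shows that the second part of (2) holds after summation over $k$, up to multiplicative and additive constants. This yields the stationarity result of [7] for the algorithm with the sample test. The uniform convex rate does not carry over: it becomes $K^{2/p-1}$.

Section 2 states the error estimates and the convergence results. Section 3 treats sample complexity. The proofs are collected in the appendices.

## 2 Prox-LISA under a moment condition

**Assumption 1.**

(i) *$R$ is proper, convex and lower semicontinuous. The function $P$ attains its minimum $P^*$ at some $x^*$, and $P(x^{(0)})-P^*\le\Delta$.*

(ii) *$\nabla F$ is $L$-Lipschitz on $\mathbb R^d$, and every $\nabla f(\cdot,\xi)$ is $\bar L$-Lipschitz, with $\bar L\ge L$.*

**Assumption 2.** *For some $p\in(1,\infty)$ and $\sigma>0$, and for all $x$,*
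$$\mathbb E\nabla f(x,\xi)=\nabla F(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^p\le\sigma^p.$$

### 2.1 The algorithm

We state Prox-LISA for problem (1), with independent samples and no cap on the batch size. Remark 1 discusses finite sums. The symbol $N_k$ denotes the size with which iteration $k$ starts.

**Algorithm 1 (Prox-LISA [7]).** Fix $x^{(0)}$, $N_0\ge2$, $\beta\in(0,1)$, $0<\alpha_{min}\le\alpha_{max}\le1/L$ and positive numbers $\varepsilon_k$. For $k=0,1,\dots$, set $n=N_k$ and perform the following steps.

STEP 1. Draw fresh samples $\xi_1,\dots,\xi_n$. Set $\hat f=\frac1n\sum_if(\cdot,\xi_i)$, $g=\nabla\hat f(x^{(k)})$ and
$$V=\frac1{n(n-1)}\sum_{i=1}^n\|\nabla f(x^{(k)},\xi_i)-g\|^2.\tag{5}$$
If $V>\varepsilon_k$, replace $n$ by (3) and repeat STEP 1. Otherwise set $g^{(k)}=g$ and $N_{k+1}=n$.

STEP 2. Start from any $\alpha\in[\alpha_{min},\alpha_{max}]$. Multiply it by $\beta$ until $x^+=\operatorname{prox}_{\alpha R}(x^{(k)}-\alpha g)$ satisfies
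$$\hat f(x^+)\le\hat f(x^{(k)})+g^T(x^+-x^{(k)})+\tfrac1{2\alpha}\|x^+-x^{(k)}\|^2.$$

STEP 3. Set $\alpha_k=\alpha$ and $x^{(k+1)}=x^+$.

Each execution of STEP 1 is called a *trial*, and it is either accepted or rejected. The $\sigma$-algebra $\mathcal F_k$ contains the history before iteration $k$. The bound on $\alpha_{max}$ is slightly weaker than the one in [7, Section 3.2.2]. By Assumption 1,
$$\underline\alpha:=\min\{\alpha_{min},\beta/\bar L\}\le\alpha_k\le\alpha_{max}.$$

**Definition 1.** *Let $G(x)=\big(x-\operatorname{prox}_{\alpha_{max}R}(x-\alpha_{max}\nabla F(x))\big)/\alpha_{max}$. A point $x$ is $\delta$-stationary if $\|G(x)\|\le\delta$.*

Unless stated otherwise, $c$ and $C$ denote positive constants that may change between occurrences. They may depend on $p,\sigma,L,\bar L,\Delta,\beta,\alpha_{min},\alpha_{max},N_0$ and on the parameters $S,\eta$ of Section 3. They do not depend on $d$, $K$ or $\delta$.

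### 2.2 Convergence results

The first theorem replaces (2). Its proof shows that a large expected error must be accompanied by a chance of doubling the batch size. Such doublings make later errors smaller.

**Theorem 1.** *Under Assumptions 1 and 2, STEP 1 terminates a.s. There is a constant $C_p$, depending only on $p$, such that for all $K\ge1$,*
$$\mathbb E\sum_{k<K}\|e^{(k)}\|^2\le C_p\Big(\sum_{k<K}\varepsilon_k+\sigma^2K^{1-2/s}\Big),\tag{6}$$
$$\mathbb E\Big(\sum_{k<K}\|e^{(k)}\|\Big)^2\le C_p\Big(\sum_{k<K}\sqrt{\varepsilon_k}+\sigma K^{1/p}\Big)^2.\tag{7}$$

For $p\ge2$, the last term of (6) is constant. For $p<2$, the accepted errors have finite second moments even if the noise does not.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\mathbb E\sum_{k<K}\|G(x^{(k)})\|^2\le C\Big(1+\sum_{k<K}\varepsilon_k+K^{1-2/s}\Big).\tag{8}$$
*If $p\ge2$ and $\sum_k\varepsilon_k<\infty$, then a.s. $P(x^{(k)})$ converges and every limit point of $\{x^{(k)}\}$ is stationary.*

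All our lower bounds use one family of *test problems*. Write $x=(u,w)\in\mathbb R\times\mathbb R^{d-1}$, and take $R=0$ and
$$f(x,\xi)=\phi_b(u)+y(B-q)u+\zeta^Tw,\qquad y=\tfrac\sigma4q^{-1/p},\qquad \xi=(B,\zeta).\tag{9}$$
Here $\phi_b$ is the Huber function defined by $\phi_b(0)=0$ and $\phi_b'(u)=\max\{-b,\min\{b,Lu\}\}$. The variable $B$ is Bernoulli with mean $q$. The vector $\zeta$ is independent of $B$, centred and finitely supported, with $\mathbb E\|\zeta\|^p\le(\sigma/2)^p$. Either noise term may be omitted.

Assumption 2 holds because $\mathbb E|y(B-q)|^p\le2qy^p\le(\sigma/2)^p$. Every $f(\cdot,\xi)$ is convex with an $L$-Lipschitz gradient, so the line search never backtracks. If the accepted batch has size $n$ and contains $j$ samples with $B=1$, then
$$u^{(k+1)}=u^{(k)}-\alpha_k\big(\phi_b'(u^{(k)})-yq+yj/n\big).\tag{10}$$
When $yq=2b$, a batch with $j=0$ increases $u$ by at least $\alpha_{min}b$. Unbiased noise that usually points the wrong way is a known device, used for example against normalized SGD in [10].

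**Theorem 3.** *Let $\bar x^{(K)}=\frac1K\sum_{k=1}^Kx^{(k)}$.*

i) *Under Assumptions 1 and 2, if $F$ is convex, then*
$$\mathbb E\big(P(\bar x^{(K)})-P^*\big)\le\frac CK\Big(\|x^{(0)}-x^*\|+\sum_{k<K}\sqrt{\varepsilon_k}+K^{1/p}\Big)^2.$$

ii) *For every $K\ge2/(L\alpha_{min})$ there is a one-dimensional test problem with $x^{(0)}=x^*$ such that, for every tolerance sequence, with probability at least $1/2$,*
$$\min\{P(x^{(K)}),P(\bar x^{(K)})\}-P^*\ge cK^{2/p-1}.$$

When $\sum_k\sqrt{\varepsilon_k}<\infty$, the worst-case ergodic gap is therefore $\Theta(K^{2/p-1})$. Under bounded variance alone, no tolerance sequence gives a gap that tends to zero uniformly over the class. This does not contradict [8], where (2) is a hypothesis.

## 3 Sample complexity

Let $T_\delta$ be the number of sample gradients evaluated, including the discarded ones, before the first $\delta$-stationary iterate is produced. Fix $S>0$ and a failure probability $\eta\in(0,1)$. We call the tolerances *admissible* if
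$$\sum_{k<K}\varepsilon_k\le S(1+K\delta^2)\qquad\text{for all }K.\tag{11}$$
This includes all sequences with sum at most $S$ and all constants $\varepsilon_k\le S\delta^2$.

### 3.1 The rule of Prox-LISA

**Theorem 4.** *For all sufficiently small $\delta$, the following statements hold for Algorithm 1.*

i) *There is a test problem satisfying Assumptions 1 and 2 such that, for all admissible tolerances,*
$$\mathbb P(T_\delta\ge c\,\delta^{-\chi})\ge1-\eta.$$
*Its dimension is one if $p\ge2$ and two if $p<2$.*

ii) *If $\varepsilon_k=c\delta^2$ for a sufficiently small $c$, then on every problem satisfying Assumptions 1 and 2,*
$$\mathbb P(T_\delta\le C\delta^{-\chi})\ge1-\eta.$$

For $p\ge2$, one rare sample inflates the batch size, and every remaining iteration pays for it. For $p<2$ there are two further effects. Before the first rare sample appears, the method moves uphill for order $\delta^{-r}$ iterations. On the way back, successively rarer samples raise the batch size to order $\delta^{-r^2}$.

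### 3.2 The best sizing rule

A *sizing rule* uses batches of size $N_0$ until the first rejection. After that, it may choose any size $n\ge2$ before each trial. The choice may be randomized, may decrease the size, and may depend on the whole past and on $p,\sigma,\delta$. The acceptance test and STEPS 2 and 3 are unchanged. One example replaces (3) with
$$\max\{\bar N,\ n+1\}\tag{12}$$
for a fixed integer $\bar N$.

**Theorem 5.** *For all sufficiently small $\delta$, the following statements hold.*

i) *There is a test problem satisfying Assumptions 1 and 2 such that, for every sizing rule and all admissible tolerances,*
$$\mathbb P(T_\delta\ge c\,\delta^{-2s})\ge1-\eta.$$

ii) *Under Assumptions 1 and 2, use rule (12) and $\varepsilon_k=c\delta^2$, where $c$ is sufficiently small in terms of $\eta$ and $\alpha_{max}/\underline\alpha$ only. Then, with probability at least $1-\eta$,*
$$T_\delta\le C\delta^{-2s}\quad\text{if }\bar N=\lceil\delta^{-s}\rceil,\qquad\qquad T_\delta\le C\delta^{-2s}\log^2(1/\delta)\quad\text{if }\bar N=1.$$

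The choice $\bar N=1$ requires no knowledge of $p$ or $\sigma$. For $p<2$, part i) also shows that no sizing rule reaches the exponent $2+r$ of tuned normalized SGD.

**Remark 1.** The lower bounds also apply to the finite-sum setting of [7], with sampling with replacement and the batch size capped by the number $N$ of terms. Rounding the probabilities of the rare samples up to rational numbers changes only constants, and turns each test problem into a finite sum. We then replicate its terms until $N$ exceeds both $N_0$ and the claimed sample bound. A run that draws a batch of size $N$ has already exceeded that bound.

## Conclusions and future works

The sample variance test controls the cumulative gradient error under a moment condition alone. With bounded variance this preserves the stationarity theory of [7], but not a uniform convex rate. Rule (3) adds exactly $s^2/p$ to the best sample complexity exponent available to sizing rules.

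These are worst-case statements, and the hard problems depend on $K$ or $\delta$. They do not cover tolerances violating (11), or initial batch sizes and steplength bounds tuned to $\delta$. It remains open whether the logarithm in Theorem 5 can be removed without knowing $p$, and whether the upper bounds extend to $\alpha_{max}>1/L$.

# Appendices

## 4 Proofs of theorems for Section 2

In Lemmas 2–4, $X,X_1,X_2,\dots$ are i.i.d. vectors, $n\ge2$ and $\varepsilon>0$. We write $\bar X$ for the mean of $X_1,\dots,X_n$, and set $V=V_n=\frac1{n(n-1)}\sum_i\|X_i-\bar X\|^2$. The notation $\mathbb E(Y;A)$ means $\mathbb E(Y\mathbf 1_A)$. For $i\ne j$,
$$\tfrac12\|X_i-X_j\|^2\le\|X_i-\bar X\|^2+\|X_j-\bar X\|^2\le n^2V.\tag{13}$$
If $\mathbb E\|X\|^p\le\sigma^p$, then for $t>0$,
$$\mathbb P(V>t)\le(2\sigma^2/t)^{p/2}\,n^{-p/s}.\tag{14}$$
To see this, raise $V\le2n^{-2}\sum_i\|X_i\|^2$ to the power $p/2$. Use convexity if $p\ge2$ and subadditivity if $p\le2$, and then apply Markov's inequality.

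Lemma 1 is the known hypercontractive inequality on a slice of the cube, in degree two. It is a consequence of the logarithmic Sobolev inequality of Lee and Yau [12]; see [5, 6].

**Lemma 1.** *There is an absolute constant $\kappa$ with the following property. If $M/3\le n\le2M/3$ and $z$ is uniform on $\{z\in\{0,1\}^M:\sum_iz_i=n\}$, then $\|Q(z)\|_{L^4}\le\kappa\|Q(z)\|_{L^2}$ for every real polynomial $Q$ of degree at most two.*

**Lemma 2.** *If $X$ takes values in a ball of radius $4n\sqrt\varepsilon$, then $\mathbb E(\|\bar X-\mathbb EX\|^2;V\le\varepsilon)\le2048\,\varepsilon$.*

*Proof.* For $n\le3$, use $\|\bar X-\mathbb EX\|\le24\sqrt\varepsilon$. Now let $n\ge4$, $m=\lfloor n/4\rfloor\ge n/8$ and $v=\mathbb E\|X-\mathbb EX\|^2$. If $mv\le2n^2\varepsilon$, the expectation is at most $v/n\le16\varepsilon$. We may therefore assume $mv>2n^2\varepsilon$.

Split the indices into two sets $I_1,I_2$, each containing $m$ disjoint pairs. Let $W_l$ be the sum of $\frac12\|X_i-X_j\|^2$ over the pairs in $I_l$. Summing the first inequality of (13) shows that $V\le\varepsilon$ implies $W_l\le n^2\varepsilon$. The $m$ summands are independent, have mean $v$ and are at most $32n^2\varepsilon$. By Chebyshev's inequality,
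$$\mathbb P(W_l\le n^2\varepsilon)\le\frac{32n^2\varepsilon\, mv}{(mv/2)^2}\le\frac{1024\,n\varepsilon}{v}.$$
The vector $U_l=\frac1n\sum_{i\in I_l}(X_i-\mathbb EX)$ is independent of $W_{3-l}$. Hence the expectation is at most
$$2\sum_{l=1}^2\mathbb E\|U_l\|^2\,\mathbb P(W_{3-l}\le n^2\varepsilon)\le2\cdot\frac vn\cdot\frac{1024\,n\varepsilon}v.\qquad\square$$

**Lemma 3.** *Let $\mathbb EX=0$, $\mathbb E\|X\|^p\le\sigma^p$ and $\pi_n=\mathbb P(V_n>2\varepsilon)$. For an absolute constant $C$,*
$$\mathbb E(\|\bar X\|^2;V_n\le\varepsilon)\le C\varepsilon+C\sigma^2(\pi_n/n)^{2/r}.$$

*Proof.* Set $\rho=2n\sqrt\varepsilon$. We first show that, for any $z$ with $q:=\mathbb P(\|X-z\|>\rho)\le1/2$,
$$\mathbb E(\|\bar X\|^2;V\le\varepsilon)\le4097\,\varepsilon+9\sigma^2q^{2/r}.\tag{15}$$
By (13), a batch with $V\le2\varepsilon$ has diameter at most $\rho$. So either all its points are farther than $\rho$ from $z$, or all are within $2\rho$ of $z$.

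For the first event, use the identity
$$\|\bar X\|^2=V+\frac1{n(n-1)}\sum_{i\ne j}X_i^TX_j.$$
By independence and Hölder's inequality, this event contributes at most
$$\varepsilon+\big(\mathbb E(\|X\|;\|X-z\|>\rho)\big)^2\le\varepsilon+\sigma^2q^{2/r}.$$
Conditionally on the second event, the points are i.i.d. in a ball of radius $2\rho$. Since $\mathbb EX=0$, their conditional expectation $\mu$ satisfies $\|\mu\|\le\sigma q^{1/r}/(1-q)\le2\sigma q^{1/r}$. By Lemma 2 and $\|\bar X\|^2\le2\|\bar X-\mu\|^2+2\|\mu\|^2$, this event contributes at most $4096\varepsilon+8\sigma^2q^{2/r}$. This proves (15).

Suppose $\pi_n\le1/2$, and choose $z$ with $\mathbb P(V>2\varepsilon\mid X_1=z)\le\pi_n$. The diameter bound gives $(1-q)^{n-1}\ge1-\pi_n$. Thus $q\le1/2$ and $q\le-\log(1-\pi_n)/(n-1)\le4\pi_n/n$, and (15) gives the result.

Suppose $\pi_n>1/2$. Apply (15) with $z=0$ and the larger tolerance $\varepsilon+\sigma^2n^{-2/r}$. The radius is then at least $2\sigma n^{1/p}$, so $q\le1/(2n)$. The resulting bound $C\varepsilon+C\sigma^2n^{-2/r}$ is sufficient. $\square$

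The next lemma requires no moment assumption.

**Lemma 4.** *Let $m\ge2$. Run STEP 1 with rule (3), tolerance $\varepsilon$ and sample gradients distributed as $X$, starting from a size in $I=[m,2m)$. The expected number of trials with size in $I$ is at most an absolute constant $C_0$.*

*Proof.* Put $Z_n=nV_n/\varepsilon$. A trial is accepted if $Z_n\le n$. Otherwise the next size is $\lceil Z_n\rceil$.

We claim that, for $n,n'\in I$ and independent batches,
$$\mathbb P(Z_n\ge Z'_{n'})\ge c_0:=1/(4\kappa^4).$$
Generate the batches by drawing $n+n'$ vectors and splitting them uniformly at random. Condition on the vectors, and let $z_i$ indicate membership of the first batch. Then
$$Q:=\varepsilon(Z_n-Z'_{n'})=\sum_{i<j}\Big(\frac{z_iz_j}{n(n-1)}-\frac{(1-z_i)(1-z_j)}{n'(n'-1)}\Big)\|X_i-X_j\|^2.$$
This polynomial has degree at most two and mean zero. The claim is clear if $Q$ vanishes on the slice. Otherwise, Lemma 1 and Hölder's inequality give
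$$\frac{\|Q\|_{L^2}}{\kappa^2}\le\frac{\|Q\|_{L^2}^3}{\|Q\|_{L^4}^2}\le\mathbb E|Q|=2\,\mathbb EQ_+\le2\|Q\|_{L^2}\,\mathbb P(Q>0)^{1/2},$$
which proves the claim.

Now define
$$t=\max_{n\in I}\ \min\{\tau:\mathbb P(Z_n\le\tau)\ge c_0/2\},$$
and let $n'$ attain the maximum. Then $\mathbb P(Z_{n'}<t)\le c_0/2$. The definition of $t$ and the claim give, for every $n\in I$,
$$\mathbb P(Z_n\le t)\ge c_0/2,\qquad\mathbb P(Z_n\ge t)\ge c_0/2.$$
So a trial in $I$ is, with probability at least $c_0/2$, either accepted or followed by a size of at least $t$. A trial in $I$ of size at least $t$ is accepted with probability at least $c_0/2$. From any size in $I$, the loop therefore ends or leaves $I$ within two trials with probability at least $c_0^2/4$. We can take $C_0=8/c_0^2$. $\square$

**Proof of Theorem 1.** Here $C$ depends only on $p$. Let $a\in\{1,2\}$ with $a\le r$. Condition on $\mathcal F_k$, and put
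$$X=\nabla f(x^{(k)},\xi)-\nabla F(x^{(k)}),\quad m=N_k,\quad\varepsilon=\varepsilon_k,\quad\theta_k=\mathbb P(N_{k+1}\ge2N_k|\mathcal F_k).$$
By (14), a trial of size at least $n^*=(8\sigma^2/\varepsilon)^{s/2}$ is accepted with probability at least $1/2$. The sizes $n_1<n_2<\dots$ of the trials increase. Hence the loop ends a.s., and it makes at most two trials of size at least $n^*$ in expectation. Lemma 3 and Jensen's inequality, applied to each trial, give
$$\mathbb E(\|e^{(k)}\|^a|\mathcal F_k)\le C\,\mathbb E\Big(\sum_j\big[\varepsilon^{a/2}+\sigma^a(\pi_{n_j}/n_j)^{a/r}\big]\,\Big|\,\mathcal F_k\Big).$$

Consider first the trials with $n_j<2m$. Their expected number is at most $C_0$. At most one of them has $V>2\varepsilon$, and in that case $N_{k+1}\ge2m$. So the expected sum of their $\pi_{n_j}$ is at most $\theta_k$. By Hölder's inequality, they contribute at most $C\varepsilon^{a/2}+C\sigma^a(\theta_k/m)^{a/r}$.

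For $l\ge1$, the expected number of trials in $[2^lm,2^{l+1}m)$ is at most $C_0\theta_k$, by Lemma 4. We have $n^{-a/r}\le n^{-a/s}$, and $\varepsilon\le8\sigma^2n^{-2/s}$ whenever $n<n^*$. The trials with $n_j\ge2m$ therefore contribute at most
$$C\varepsilon^{a/2}+C\sigma^a\theta_k\sum_{l\ge1}(2^lm)^{-a/s}.$$
Set $t_k=\theta_kN_k^{-r/s}$. Since $\theta_k\le\theta_k^{a/r}$, we obtain
$$\mathbb E(\|e^{(k)}\|^a|\mathcal F_k)\le C\varepsilon_k^{a/2}+C\sigma^at_k^{a/r}.\tag{16}$$

The sizes $N_k$ never decrease and $r/s\ge1/2$. Thus, on every run,
$$\sum_k\mathbf 1\{N_{k+1}\ge2N_k\}N_k^{-r/s}\le\sum_{l\ge0}2^{-l/2}\le4.$$
It follows that $\mathbb E(\sum_{k\ge l}t_k|\mathcal F_l)\le4$ for every $l$. For $Y=\sum_kt_k$, this gives
$$\mathbb EY\le4,\qquad\mathbb EY^2\le2\,\mathbb E\sum_lt_l\sum_{k\ge l}t_k\le32.$$

If $p\le2$, sum (16) with $a=2$ and use $\sum_{k<K}t_k^{2/r}\le K^{1-2/r}Y^{2/r}$. This proves (6). If $p>2$, Assumption 2 also holds with exponent 2, which gives (6) again.

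For any $p$, (16) with $a=1$ gives
$$\sum_{k<K}\mathbb E(\|e^{(k)}\|\,|\mathcal F_k)\le C\sum_{k<K}\sqrt{\varepsilon_k}+C\sigma K^{1/p}Y^{1/r}.$$
The left side differs from $\sum_{k<K}\|e^{(k)}\|$ by a martingale whose second moment is at most the left side of (6). Since $1-2/s\le2/p$, inequality (7) follows. $\square$

The deterministic parts of the next two proofs are standard arguments for inexact proximal gradient methods; compare [13].

**Proof of Theorem 2.** Drop the index $k$, and write $x^+=x^{(k+1)}$ and $h=x^+-x$. The optimality condition of the proximal step and $\alpha\le1/L$ give, for all $z$,
$$\begin{aligned}R(x^+)&\le R(z)+(\nabla F(x)+e+h/\alpha)^T(z-x^+),\\ F(x^+)&\le F(x)+\nabla F(x)^Th+\|h\|^2/(2\alpha).\end{aligned}\tag{17}$$
Taking $z=x$ yields
$$P(x^+)\le P(x)-e^Th-\frac{\|h\|^2}{2\alpha}\le P(x)-\frac{\|h\|^2}{4\alpha}+\alpha\|e\|^2.$$
The quantity $\|x-\operatorname{prox}_{\alpha R}(x-\alpha\nabla F(x))\|/\alpha$ is nonincreasing in $\alpha$ [2, Theorem 10.9]. As the proximal operator is nonexpansive, $\|G(x)\|\le\|h\|/\alpha+\|e\|$. Hence $\alpha\|G(x)\|^2\le8(P(x)-P(x^+))+10\alpha\|e\|^2$. On every run, summation gives
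$$\underline\alpha\sum_{k<K}\|G(x^{(k)})\|^2\le8\Delta+10\alpha_{max}\sum_{k<K}\|e^{(k)}\|^2.\tag{18}$$
Together with (6), this proves (8).

If $p\ge2$ and $\sum_k\varepsilon_k<\infty$, then $\sum_k\|e^{(k)}\|^2<\infty$ a.s. The sequence $P(x^{(k)})$ is bounded below and has summable increases, so it converges. Also $G(x^{(k)})\to0$ by (18). Since $G$ is continuous, it vanishes at every limit point. $\square$

**Proof of Theorem 3.** i) Convexity of $F$ and (17) with $z=x^*$ give
$$2\alpha(P(x^+)-P^*)\le\|x-x^*\|^2-\|x^+-x^*\|^2+2\alpha\|e\|\,\|x^+-x^*\|.$$
The exact proximal gradient map is nonexpansive and fixes $x^*$, so $\|x^+-x^*\|\le\|x-x^*\|+\alpha\|e\|$. Put $D=\|x^{(0)}-x^*\|$ and $U=\alpha_{max}\sum_{k<K}\|e^{(k)}\|$. Summation and Jensen's inequality give
$$2\underline\alpha K\big(P(\bar x^{(K)})-P^*\big)\le D^2+2U(D+U)\le2(D+U)^2.$$
The claim follows from (7).

ii) In (9), take $d=1$, $q=1/(2N_0K)$, $b=yq/2=\sigma q^{1/r}/8$ and $u^{(0)}=0$. With probability at least $1/2$, the first $N_0K$ samples all have $B=0$. The first $K$ trials then have $V=0$ and are accepted. By (10), $u^{(k)}\ge k\alpha_{min}b$ for $k\le K$. Both the last and the averaged iterate are thus at least $K\alpha_{min}b/2$. Since $\phi_b(u)\ge bu-b^2/(2L)$, both gaps are at least
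$$K\alpha_{min}b^2/4=cK^{1-2/r}=cK^{2/p-1}.\qquad\square$$

## 5 Proofs of theorems for Section 3

Asymptotic notation refers to $\delta\to0$ and is uniform over admissible tolerances. The symbol $\asymp$ denotes equality up to constant factors.

**Proof of Theorem 4 i).** Set $\eta_1=\eta/5$, $\Lambda=\log(1/\eta_1)$, $b=2\delta$ and $x^{(0)}=(\Delta/b,0)$. The initial gap is at most $\Delta$, and no point with $u\ge b/L$ is $\delta$-stationary. Choose
$$q=2\Lambda\alpha_{max}b^2/\Delta\quad\text{if }p\ge2,\qquad\qquad q=(8b/\sigma)^r\quad\text{if }p<2.$$
In both cases $q\asymp\delta^s$ and $yq=\mathcal O(\delta)$. In the second case $yq=2b$.

For $p\ge2$ we omit $\zeta$. For $p<2$ we define it in Step 4. Until then we use only $\mathbb P(\zeta\ne0)=o(q)$, and the constants in Steps 1–3 do not depend on $\zeta$.

*Step 1: the first rare sample.* Call a sample *rare* if $B=1$ or $\zeta\ne0$. Let $\tau$ be the first iteration that draws one. All earlier trials have size $N_0$ and $V=0$. So $\tau$ is geometric with parameter $(1+o(1))N_0q$, and with probability at least $1-2\eta_1-o(1)$,
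$$\eta_1/(N_0q)\le\tau\le\Lambda/q.$$
Work on this event. For $k\le\tau$, (10) gives $u^{(k)}\ge\Delta/b-k\alpha_{max}b\ge\Delta/(2b)$ if $p\ge2$. It gives $u^{(k)}\ge\Delta/b+k\alpha_{min}b$ if $p<2$. None of these iterates is $\delta$-stationary, and in both cases $u^{(\tau)}\ge c_1\delta^{1-s}$ for a constant $c_1>0$. Fix an integer $H\asymp\delta^{-s}$ such that
$$2H\alpha_{max}(b+yq)\le c_1\delta^{1-s}/2.\tag{19}$$

*Step 2: the jump in batch size.* Let $K_1=\lfloor\Lambda/q\rfloor+2H+1$. Call iteration $k$ *loose* if $\varepsilon_k>A\delta^2$. By (11), at most $C\delta^{-s}/A$ of the first $K_1$ iterations are loose. Choose the constant $A$ so that this number is at most $\min\{H/4,\ \eta_1/(N_0q)\}$. The probability that $\tau$ is one of these iterations is at most $\eta_1+o(1)$.

With probability $1-o(1)$, the first batch of iteration $\tau$ contains exactly one rare sample, and this sample has $B=1$ and $\zeta=0$. Then $V=y^2/N_0^2$. If $\tau$ is not loose, the batch is rejected, and all later trials have size at least
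$$M_1:=\frac{y^2}{N_0A\delta^2}\asymp\delta^{-2-2s/p}.$$

*Step 3: slow descent.* By Chernoff's bound, a batch of size $n$ has more than $2nq$ samples with $B=1$ with probability at most $e^{-nq/3}$. Each size is tried at most once per iteration. Moreover, $M_1q\asymp\delta^{-4/p}$ if $p\ge2$, and $M_1q\asymp\delta^{-r}$ if $p<2$. The probability that such a batch, of size at least $M_1$, occurs in the first $K_1$ iterations is therefore at most
$$K_1\sum_{n\ge M_1}e^{-nq/3}=o(1).$$
Outside this event, each of the iterations $\tau,\dots,\tau+2H-1$ decreases $u$ by at most $\alpha_{max}(b+yq)$. By (19), no iterate up to $x^{(\tau+2H)}$ is $\delta$-stationary.

The events of Steps 1–3 hold together with probability at least $1-3\eta_1-o(1)$. For $p\ge2$, they give $T_\delta\ge2HM_1\asymp\delta^{-4-4/p}$, as required.

*Step 4: further growth when $p<2$.* Here $M_1\asymp\delta^{-2r}$. Let $\gamma=2^{(p-1)/2}$ and $j_0=\lfloor\log_2M_1\rfloor$. For $j_0\le j<J$, let the scalar $\zeta$ take each of the values $\pm y_j$ with probability $q_j/2$, where
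$$y_j=4\sqrt A\,\delta\,2^j,\qquad q_j=\frac{D\gamma^{J-j}}{H2^j},\qquad D=\frac{32}{\eta_1(\gamma-1)}.$$
With the remaining probability, $\zeta=0$. Summing a geometric series gives
$$\mathbb E|\zeta|^p\le\frac{D(4\sqrt A\,\delta)^p\,2^{J(p-1)}}{H(\gamma-1)}.$$
Since $(r+p)/(p-1)=r^2$, we can choose $J$ with $2^J\asymp\delta^{-r^2}$ so that this is at most $(\sigma/2)^p$. As $r>2$, we have $J>j_0$ for small $\delta$. The condition used in Steps 1–3 holds, because
$$\mathbb P(\zeta\ne0)\le2q_{j_0}\asymp\delta^{\,3r-\frac{r(r-2)}{2(r-1)}}=o(\delta^r).$$

Consider an iteration that is not loose and starts with size $n\in[2^j,2^{j+1})$, where $j_0\le j<J$. With probability at least
$$\tfrac12\big(1-e^{-(n-1)q_j}\big)\ge\tfrac18\min\{1,2^jq_j\},$$
its first batch has $\zeta_1=0$ and $|\zeta_i|=y_j$ for some $i\ge2$. By (13), we then have $V\ge y_j^2/(2n^2)\ge2A\delta^2$, so the size at least doubles. The expected number of iterations that are not loose and start in $[2^{j_0},2^J)$ is therefore at most
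$$\sum_{j=j_0}^{J-1}8\Big(1+\frac1{2^jq_j}\Big)\le8J+\frac{8H}{D(\gamma-1)}\le\frac{\eta_1H}2$$
for small $\delta$. With probability at least $1-\eta_1$, there are at most $H/2$ of them.

The iterations $\tau+1,\dots,\tau+H$ all start with size at least $2^{j_0}$, and at most $H/4$ of them are loose. Hence $N_{\tau+H}\ge2^J$. By Step 3, the iterations $\tau+H,\dots,\tau+2H-1$ all count towards $T_\delta$. Thus, with probability at least $1-4\eta_1-o(1)\ge1-\eta$,
$$T_\delta\ge H2^J\asymp\delta^{-r-r^2}.\qquad\square$$

**Proof of Theorem 4 ii).** Let $\varepsilon=c\delta^2$ and $K=\lceil C_1\delta^{-s}\rceil$. By (8) and Markov's inequality, the probability that none of $x^{(0)},\dots,x^{(K-1)}$ is $\delta$-stationary is at most $C(C_1^{-1}+c+C_1^{-2/s})$. This is at most $\eta/3$ for small $c$ and large $C_1$.

Let $M=\lceil C_2\delta^{s-\chi}\rceil$, and let $\nu$ count the trials of size at most $M$ in the first $K$ iterations. Label each such trial by its iteration and by the interval $[2^l,2^{l+1})$ containing its size. Both indices are nondecreasing along the run, so at most $K+\log_2M$ labels occur. Lemma 4, applied at the first trial with each label, gives
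$$\mathbb E\nu\le C_0(K+\log_2M)\le2C_0K$$
for small $\delta$.

A trial of size $n\le M$ raises the size above $M$ only if $V>M\varepsilon/n$. By (14) and $s\ge2$, this has probability at most $(2\sigma^2/\varepsilon)^{p/2}M^{-p/s}$. Therefore
$$\mathbb P(N_K>M)\le2C_0K(2\sigma^2/\varepsilon)^{p/2}M^{-p/s}.$$
The powers of $\delta$ cancel, because $(\chi-s)p/s=s+p$. For large $C_2$, this probability is at most $\eta/3$.

Finally, $\mathbb P(\nu>6C_0K/\eta)\le\eta/3$. Outside the three exceptional events, $T_\delta\le M\nu\le C\delta^{-\chi}$. $\square$

**Proof of Theorem 5 i).** Take $b=2\delta$ and $x^{(0)}=(\Delta/b,0)$. We regard the batches as consecutive blocks of one i.i.d. sequence.

*Case $p\ge2$.* Let $T=\lfloor c\delta^{-4}\rfloor$. Omit the Bernoulli term in (9). Let $\zeta$ be uniform on the signed coordinate vectors of length $\sigma/2$ in dimension $d-1\ge T^2/\eta$. With probability at least $1-\eta$, the first $T$ values of $\zeta$ are mutually orthogonal. Every batch of size $n$ among them then has $V=\sigma^2/(4n)$.

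Reaching a $\delta$-stationary point takes at least $K=\lfloor\Delta/(2\alpha_{max}b^2)\rfloor$ iterations. If these are completed within $T$ samples, the acceptance test, the Cauchy–Schwarz inequality and (11) give
$$T\ge\sum_{k<K}\frac{\sigma^2}{4\varepsilon_k}\ge\frac{\sigma^2K^2}{4S(1+K\delta^2)}\asymp\delta^{-4}.$$
This is impossible for small $c$.

*Case $p<2$.* Take $d=1$ and $q=(8b/\sigma)^r$, so that $yq=2b$. Put $T=\lfloor cq^{-2}\rfloor$ with $c\le\eta/12$, and $H=\lfloor\eta/(3N_0q)\rfloor$. Each of the following events has probability at least $1-\eta/3$.

(a) The first $N_0H$ samples all have $B=0$.

(b) At most $3qT/\eta$ of the first $T$ samples have $B=1$.

(c) In each of the first $T$ trials, at most half of the samples have $B=1$.

For (c), let $j$ be the number of such samples in a trial of size $n$. If $j>n/2$, then $j(j-1)\ge n(n-1)/4$. Given the past, $j(j-1)$ has mean $n(n-1)q^2$. So each trial violates (c) with probability at most $4q^2$.

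Suppose that (a)–(c) hold and that a $\delta$-stationary iterate $x^{(K)}$ is reached within $T$ samples. Then $u^{(K)}<u^{(0)}$, and (a) implies $K\ge H$. Let the batch accepted at iteration $k<K$ have size $n_k$ and contain $j_k$ samples with $B=1$. By (c),
$$\varepsilon_k\ge\frac{y^2j_k(n_k-j_k)}{n_k^2(n_k-1)}\ge\frac{y^2j_k}{2n_k^2},\qquad\text{so}\qquad\frac{yj_k}{n_k}\le\sqrt{2j_k\varepsilon_k}.$$
Summing (10), and using the Cauchy–Schwarz inequality and (11), we obtain
$$K\alpha_{min}b\le\alpha_{max}\Big(2S(1+K\delta^2)\sum_{k<K}j_k\Big)^{1/2}.$$
For small $\delta$, we have $K\delta^2\ge H\delta^2\ge1$. Hence
$$\sum_{k<K}j_k\ge\frac{\alpha_{min}^2H}{S\alpha_{max}^2}\asymp\frac1q,$$
with constants independent of $c$. By (b), the same sum is at most $3c/(\eta q)$, which is a contradiction for small $c$. Thus $T_\delta>T\asymp\delta^{-2r}$ on (a)–(c). $\square$

**Proof of Theorem 5 ii).** Replacing $p$ by $\min\{p,2\}$, we may assume $s=r$. Put $\varepsilon=c\delta^2$, and consider the first $\nu$ trials of the run for a deterministic $\nu$. They use at most $\nu(N_0+\bar N+\nu)$ samples. Let $K$ be the number of these trials that are accepted.

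By (14), there is $n^\dagger=\mathcal O(\varepsilon^{-r/2})$ such that a trial of size at least $n^\dagger$ is rejected with probability at most $\eta/8$. Rejected trials have distinct sizes, so the expected number of rejections is at most $n^\dagger+\eta\nu/8$. If $\nu\ge8n^\dagger/\eta$, Markov's inequality gives $\mathbb P(K<\nu/2)\le\eta/2$.

Let $n_j$ be the size of trial $j$. Let $\pi^{(j)}$ be the probability, given the past, that this trial has $V>2\varepsilon$. All rejected trials except the first have size at least $\bar N$. Hence
$$\mathbb E\sum_{j\le\nu}\frac{\pi^{(j)}}{n_j}\le\mathbb E\sum_{j\le\nu,\ j\text{ rejected}}\frac1{n_j}\le\ell:=2+\log(1+\nu/\bar N).$$
Lemma 3 and Hölder's inequality give, with an absolute constant $C$,
$$\mathbb E\sum_{k<K}\|e^{(k)}\|^2\le C\nu\varepsilon+C\sigma^2\nu^{1-2/r}\ell^{2/r}.$$
Inequality (18) holds on every run and for every sizing rule. So the probability that $K\ge\nu/2$ and none of $x^{(0)},\dots,x^{(K-1)}$ is $\delta$-stationary is at most
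$$\frac{16\Delta}{\underline\alpha\,\nu\delta^2}+\frac{20C\alpha_{max}}{\underline\alpha}\Big(c+\sigma^2\Big(\frac{\ell}{\nu\delta^r}\Big)^{2/r}\Big).$$
Choose $c$ so that its contribution is at most $\eta/4$. For a large constant $C_3$, the condition $\nu\ge C_3\ell\delta^{-r}$ makes the remaining terms sum to at most $\eta/4$, and also ensures $\nu\ge8n^\dagger/\eta$.

If $\bar N=\lceil\delta^{-r}\rceil$, this condition holds for some $\nu=\mathcal O(\delta^{-r})$. If $\bar N=1$, it holds for some $\nu=\mathcal O(\delta^{-r}\log(1/\delta))$. In both cases $T_\delta\le\nu(N_0+\bar N+\nu)$ with probability at least $1-\eta$, which gives the two bounds. $\square$
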